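# A Short Proof of the Regret Bound for Latent Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Contextual Bandits (LCB) learns user classes from past users and exploits them for new ones. Zhou and Brunskill bound its regret by $O(\sqrt{UTK\ln N})$, drawing on the convergence theory of low-rank tensor regression and of the robust tensor power method. We prove the bound for the same algorithm without that theory. A variance computation and one local inequality for the power iteration take its place. The proof also covers the dependence among samples from one user, and it confines the conditioning of the mixture to an additive term.

## 1 Introduction

A recommender knows nothing about a newly arrived user, but it has usually met many similar people. Zhou and Brunskill [2016] model this *cold-start* problem by placing each user in one of $N$ hidden classes, each with its own linear reward function. Their algorithm, LCB, estimates these functions from earlier users and lets a bandit algorithm choose among the resulting policies. Their main result, Theorem 1, bounds its regret against the true policy of every user.

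The difficulty lies in showing that the estimated functions are accurate. One way to handle it is to import a recovery theorem. Zhou and Brunskill invoke that of Spectral Experts [Chaganty and Liang, 2013], which rests on a low-rank regression theorem [Tomioka et al., 2011] and on the global analysis of the tensor power method [Anandkumar et al., 2014]. Gopalan et al. [2016] rely on the same global analysis in a related model. Another way is to assume that an accurate model is supplied, as Hong et al. [2020] do for different algorithms.

We prove the accuracy directly, using two observations. First, the mixture proportions do not affect the policies. We may therefore condition on the users' classes and use the proportions present in the sample, which makes the samples independent. Second, the regret involves only the *expected* estimation error, capped at one. Markov's inequality then disposes of all but small perturbations, and for these a local argument suffices.

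The work closest to that local argument is by Mu et al. [2015], who study exact rank-one approximation. Our comparison of objective values is the one in their Lemma 2.3, and they describe the crude deflation bound we use before improving on it. Our whitening step follows an idea of Hsu and Kakade [2013]. The division of regret into exploration, policy selection and estimation is due to Zhou and Brunskill.

This paper gives the complete argument and cites no result on mixtures, low-rank regression or tensors. It also examines a sample count used in the original proof, which can fail when users stay for very different lengths of time.

## 2 Our Approach

### 2.1 Problem Formulation

Users arrive one after another, and user $u$ stays for a fixed number $1\le T_u\le L$ of rounds. The user has a hidden class $c_u\in[N]=\{1,\dots,N\}$. Each round presents a *context* of $K$ arms, given by vectors in the unit ball of $\mathbb R^d$. Arm $x$ pays $r=\beta_{c_u}^\top x+\eta$, where $\beta_{c_u}^\top x\in[0,1]$ and $\eta$ is noise. The regret $\mathrm{Reg}$ is the sum, over all rounds, of the best mean reward minus the mean reward of the chosen arm.

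Zhou and Brunskill's use of Spectral Experts presupposes that method's model, which we spell out.

- Classes, contexts and noise form three independent i.i.d. families. Class $h$ has probability $\pi_h>0$.
- The noise is centered and sub-Gaussian, so it may be bounded or Gaussian. Its moments $s_2=\mathbb E\eta^2$ and $s_3=\mathbb E\eta^3$ are known.
- The vectors $\beta_1,\dots,\beta_N$ are linearly independent.
- For a uniformly chosen arm $x$ and $p=1,2,3$, the operator $\Sigma_pM=\mathbb E[\langle M,x^{\otimes p}\rangle x^{\otimes p}]$ on symmetric tensors has all eigenvalues at least $\mu>0$.

### 2.2 Latent Contextual Bandits

We study the version of LCB analyzed in Section 3 of Zhou and Brunskill [2016].

> **Algorithm 1 (LCB).** For each user $u$, pull uniformly random arms in the first $\tau_u$ rounds and store these samples. Play the remaining rounds as follows.
>
> *Phase 1* ($u\le J$). Run a fresh instance of LinUCB.
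>
> *Phase 2* ($u>J$). Apply Spectral Experts to the $n_u=\sum_{v<u}\tau_v$ stored samples of earlier users, obtaining $\hat\beta_1,\dots,\hat\beta_N$. Run a fresh instance of a bandit algorithm $\mathcal B$ over $N$ policies, the $j$th of which maximizes $\hat\beta_j^\top x$.

### 2.3 Learn Latent Models using Spectral Experts

Given samples $(x_i,r_i)_{i\le n}$, Spectral Experts performs three steps. If an operation is undefined, its result may be arbitrary.

**Regression.** For $p=1,2,3$ in turn, $\hat M_p$ minimizes
$$\frac1{2n}\sum_i\big(\langle M,x_i^{\otimes p}\rangle-y_{p,i}\big)^2+\lambda_p\|M\|_*$$
over symmetric tensors, with targets
$$y_{1,i}=r_i,\qquad y_{2,i}=r_i^2-s_2,\qquad y_{3,i}=r_i^3-3s_2\hat M_1^\top x_i-s_3 .$$
Here $\|M\|_*$ is the nuclear norm of the matrix unfolding of $M$, and $0\le\lambda_p\le c_\lambda/\sqrt n$.

**Whitening.** Let $Q$ and $D$ hold the $N$ leading eigenvectors and eigenvalues of $\hat M_2$. Set $W=QD^{-1/2}$ and $A=\hat M_3(W,W,W)$.

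**Power method.** Repeat the following $N$ times.

1. Iterate $\theta\mapsto\theta^+=A(I,\theta,\theta)/\|A(I,\theta,\theta)\|$ for $k$ steps from each of several uniformly random unit vectors.
2. Keep the result with the largest $A(\theta,\theta,\theta)$, and iterate it $k$ more times to get $\hat v$.
3. Put $\hat a=A(\hat v,\hat v,\hat v)$, output $\hat aQD^{1/2}\hat v=\hat a\hat M_2W\hat v$, and subtract $\hat a\hat v^{\otimes3}$ from $A$.

Zhou and Brunskill leave the iteration counts open. We take at least $\ln^2n$ starts and $k\ge\log_2\log_2n$.

### 2.4 Leverage Learned Models for New Users

The two bandit subroutines enter exactly as in the original proof. We write $G(m)$ for a nondecreasing bound on the expected regret of $\mathcal B$ in $m$ rounds against each of its $N$ policies. For rewards in $[0,1]$, EXP4 has $G(m)=\sqrt{2mK\ln N}$, and EXP3 with policies as arms has $G(m)=\sqrt{2mN\ln N}$ [Bubeck and Cesa-Bianchi, 2012, Theorems 4.2 and 3.1].

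The expected regret of LinUCB in $m$ rounds is at most
$$C_0\,d\sqrt{m\ln(1+m)},\tag{1}$$
where $C_0$ depends only on the noise scale and a bound on the $\|\beta_h\|$. Zhou and Brunskill quote (1) from Zhou [2015]. The derivation there leaves the logarithm outside the root, so we verify (1) in the appendix. A reader who accepts the quoted bound can skip it.

## 3 Theoretical Analysis

Phase 1 has $J$ users and $S$ rounds in total. Phase 2 has $U$ users and $T$ rounds.

A *model constant* depends only on $d$, $N$, $\min_h\pi_h$, $\mu$, $c_\lambda$, the noise law, and upper and lower bounds on the singular values of $[\beta_1\cdots\beta_N]$. The original proof suppresses such a constant when it writes the estimation error as $O(1/\sqrt n)$. We denote model constants by $C$. They never depend on $L$, $U$ or the $T_u$.

**Theorem 1.** *Let $\tau_u=\lceil\sqrt{T_u}\rceil$ and $J=\lceil\sqrt L\rceil$, and suppose $G(m)\le\kappa\sqrt m$. Then*
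$$\mathbb E[\mathrm{Reg}]\le2\sqrt{JS}+C_0d\sqrt{JS\ln(1+S)}+(2+\kappa)\sqrt{UT}+R,$$
*where the estimation cost $R$ satisfies*

*(a) $R\le\sqrt{UT}+CL$ for every choice of the $T_u$;*

*(b) $R\le C\sqrt{UT}$ if $n_u\ge J\sqrt{T_u}$ for all $u>J$.*

For $\kappa=O(\sqrt{K\ln N})$, this gives Zhou and Brunskill's bound
$$O\big(\sqrt{JS}+d\sqrt{JS\ln(1+S)}\big)+O\big(3\sqrt{UT}+\sqrt{UTK\ln N}\big).\tag{2}$$
For $N\ge2$ it becomes $O(\sqrt{UTK\ln N})$ once $UT$ is large enough to dominate phase 1. With EXP3 it becomes $O(\sqrt{UTN\ln N})$.

They call $L$ a constant, and then (a) yields (2) for all horizons. Their proof uses the count $n_u\ge(u-1)\sqrt{T_u}$, which holds for equal or nonincreasing horizons. Whenever it holds, (b) yields (2) uniformly in $L$. Section 4 shows that uniformity in $L$ is false without some such condition.

The same argument covers their second setting.

**Theorem 2.** *Let $\tau_u=\min\{3,T_u\}$ and $J=L^2$. Then*
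$$\mathbb E[\mathrm{Reg}]\le3L^2+C_0dL\sqrt{S\ln(L+1)}+U\big(G(T)+C\big).$$

Their Theorem 2 results from inserting the Epoch-Greedy guarantee that they quote, $G(m)=O(K\ln(N(m+1))/\Delta^2)$. We make no claim about that guarantee itself. The gap $\Delta$ in Langford and Zhang [2007] separates the values of policies, whereas Zhou and Brunskill's separates parameter vectors.

Both theorems follow from one lemma, which we prove after them. Define
$$\mathrm{err}=\min\Big\{1,\ \max_h\min_j\|\hat\beta_j-\beta_h\|\Big\}.$$

**Lemma 1.** *If Spectral Experts receives $n$ stored samples, at most $\tau$ from any one user, then*
$$\mathbb E[\mathrm{err}]\le C\big(n^{-1/2}+(\tau/n)^2\big).$$

**Proof (Theorem 1).** If $x^*$ maximizes $\beta^\top x$ in a context and $\hat x$ maximizes $\hat\beta^\top x$, then
$$\beta^\top(x^*-\hat x)\le(\beta-\hat\beta)^\top(x^*-\hat x)\le2\|\beta-\hat\beta\|.$$
The left side is also at most $1$. So, given the learned models and $c_u$, one fixed policy available to $\mathcal B$ loses at most $2\,\mathrm{err}_u$ per round, where $\mathrm{err}_u$ is the error of the models used for $u$. Therefore
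$$\mathbb E[\mathrm{Reg}]\le\sum_{u\le J}\Big(\tau_u+C_0d\sqrt{T_u\ln(1+T_u)}\Big)+\sum_{u>J}\big(\tau_u+G(T_u)\big)+R,\tag{3}$$
with $R=2\sum_{u>J}T_u\,\mathbb E[\mathrm{err}_u]$. Since $\tau_u\le2\sqrt{T_u}$, Cauchy–Schwarz bounds the two sums as claimed. By Lemma 1,
$$R\le C\sum_{u>J}T_uf(n_u),\qquad f(z)=z^{-1/2}+(J/z)^2.$$

In case (b), $n_u\ge J\sqrt{T_u}\ge T_u$. Hence $T_uf(n_u)\le2\sqrt{T_u}$, and these terms sum to at most $2\sqrt{UT}$.

For (a), note that $T_u\le J\tau_u$ and $\tau_u\le J\le n_u$. The latter gives $f(n_u)\le4f(z)$ on $[n_u,n_u+\tau_u]$. With $m=\sum_{u>J}\tau_u\le2\sqrt{UT}$, and since $f$ decreases,
$$\sum_{u>J}T_uf(n_u)\le4J\int_J^{J+m}f(z)\,dz\le8J\sqrt m+4J^2.$$
Now use $8CJ\sqrt m\le m/2+32C^2J^2$ and $J^2\le4L$. ∎

**Proof (Theorem 2).** Here $n_u\ge L^2$ and $\tau\le3$, so Lemma 1 gives $T_u\,\mathbb E[\mathrm{err}_u]\le C$. Insert this in (3) and apply Cauchy–Schwarz to the first sum. ∎

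**Proof (Lemma 1).** Norms are Euclidean, and $O(\cdot)$ hides model constants.

*Regression.* Condition on the classes, so that the samples are independent. Let $w_h$ be the fraction of samples from class $h$, and put $M_p=\sum_hw_h\beta_h^{\otimes p}$. Let $\hat\Sigma_p$ be the empirical version of $\Sigma_p$, and let $\bar y_{p,i}$ be $y_{p,i}$ with $M_1$ in place of $\hat M_1$. Define
$$\xi_p=\frac1n\sum_i\big(\bar y_{p,i}-\langle M_p,x_i^{\otimes p}\rangle\big)x_i^{\otimes p},\qquad
\varepsilon=n^{-1/2}+\sum_{p=1}^3\big(\|\xi_p\|+\|\hat\Sigma_p-\Sigma_p\|\big).$$
A summand of $\xi_p$ from class $h$ has mean $\Sigma_p(\beta_h^{\otimes p}-M_p)$, plus $3s_2\mathbb E[\langle\beta_h-M_1,x\rangle x^{\otimes3}]$ if $p=3$. Weighted by $w_h$, these means cancel. Thus $\xi_p$ and $\hat\Sigma_p-\Sigma_p$ are mean-zero averages of independent terms of bounded variance, and
$$\mathbb E\varepsilon=O(n^{-1/2}).$$

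Fix a sufficiently small model constant $\varepsilon_0\le\mu/2$. Markov's inequality gives $\Pr(\varepsilon>\varepsilon_0)=O(n^{-1/2})$. Over the draw of the classes, $w_h$ is an average of independent indicators with weights at most $\tau/n$. Hoeffding's inequality therefore gives
$$\Pr(w_h<\pi_h/2)\le e^{-\pi_h^2n/(2\tau)}=O\big((\tau/n)^2\big).$$
As $\mathrm{err}\le1$, we may assume from now on that $\varepsilon\le\varepsilon_0$ and all $w_h\ge\pi_h/2$. It suffices to show that $\mathrm{err}=O(\varepsilon)$, except with probability $O(n^{-1/2})$ over the random starts.

Subgradients of a norm are bounded, so the optimality condition of the regression reads
$$\hat\Sigma_p(\hat M_p-M_p)=\xi_p+O(\lambda_p)+\mathbf 1_{\{p=3\}}\,O(\|\hat M_1-M_1\|).$$
The eigenvalues of $\hat\Sigma_p$ are at least $\mu/2$. Hence $\hat M_p=M_p+O(\varepsilon)$ for $p=1,2,3$ in turn.

*Whitening.* Write $M_2=FF^\top$, where $F$ has columns $\sqrt{w_h}\,\beta_h$. The $N$ nonzero eigenvalues of $M_2$ are bounded below, so $W=O(1)$ by Weyl's inequality. Since $W^\top\hat M_2W=I$, the square matrix $W^\top F$ satisfies
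$$(W^\top F)(W^\top F)^\top=I+O(\varepsilon).$$
Rounding its singular values to $1$ gives an orthogonal matrix $V=[v_1\cdots v_N]$ with $W^\top F=V+O(\varepsilon)$. Put $a_h=w_h^{-1/2}$, so that $1\le a_h=O(1)$. Then $W^\top\beta_h=a_hv_h+O(\varepsilon)$ and $\hat M_2W=FV^\top+O(\varepsilon)$, whence
$$A=\sum_ha_hv_h^{\otimes3}+O(\varepsilon),\qquad a_h\hat M_2Wv_h=\beta_h+O(\varepsilon).$$
By the second identity, it remains to show that the power method finds every pair $(a_h,v_h)$ to within $O(\varepsilon)$.

*Power method.* Suppose a pass begins with $A=\sum_{j\in H}a_jv_j^{\otimes3}+O(\varepsilon)$ for a nonempty $H\subseteq[N]$. For a unit vector $\theta$, write $\theta_j=\theta^\top v_j$. For each $h\in H$,
$$A(I,\theta,\theta)=\sum_{j\in H}a_j\theta_j^2v_j+O(\varepsilon)=a_hv_h+O(1-\theta_h^2+\varepsilon).$$
We have $1-\theta_h^2\le2-2\theta_h=\|\theta-v_h\|^2$. Normalizing therefore gives a model constant $b\ge1$ such that
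$$\|\theta^+-v_h\|\le b\max\{\|\theta-v_h\|^2,\varepsilon\}.\tag{4}$$
Call $\theta$ *near* $v_h$ if $\|\theta-v_h\|\le1/(2b)$. From such a point, (4) and $b^2\varepsilon\le1$ show by induction that the $k$th iterate lies within $\max\{2^{-2^k}/b,\ b\varepsilon\}$ of $v_h$. This is $O(\varepsilon)$, because $2^{-2^k}\le1/n\le\varepsilon$.

Let $a_h$ be the largest weight in $H$. A random start is near $v_h$ with probability at least some model constant $q>0$. So some start is near $v_h$, except with probability at most $e^{-q\ln^2n}=O(n^{-1/2})$. That start reaches the value $a_h-O(\varepsilon)$, and hence the vector $\theta$ that is kept satisfies
$$\sum_{j\in H}(a_j\theta_j)\,\theta_j^2\ge a_h-O(\varepsilon)>0.$$
Since $\sum_j\theta_j^2=1$, some $j\in H$ has $a_j\theta_j\ge a_h-O(\varepsilon)\ge a_j-O(\varepsilon)$. Thus $\|\theta-v_j\|^2=2-2\theta_j=O(\varepsilon)$, and $\theta$ is near $v_j$.

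The last $k$ iterations now give $\hat v=v_j+O(\varepsilon)$ and $\hat a=a_j+O(\varepsilon)$. Subtracting $\hat a\hat v^{\otimes3}$ leaves a tensor of the assumed form, with $H\setminus\{j\}$ in place of $H$ and a larger model constant. After $N$ passes every pair has been found. ∎

Table 1 compares the two proofs, counting the results that the original imports.

| Step | Original proof and its sources | This proof |
|---|---|---|
| Samples sharing a class | Treated as i.i.d. | Condition on the classes |
| Moment estimates | Low-rank regression theorem, restricted strong convexity, operator tail bounds | Optimality condition and a variance |
| Whitening | Perturbation of the whitening and unwhitening operators | One nearly orthogonal matrix |
| Power iteration | Global convergence analysis | Inequality (4) |
| Deflation | Proof that errors do not accumulate | Triangle inequality |

*Table 1: Ingredients of the two proofs.*

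The longer analyses give constants polynomial in the model parameters, and ours does not. The regret theorem makes no assertion about these constants. In Theorem 1(a) they multiply only $L$, while the coefficient of $\sqrt{UT}$ is $3+\kappa$ for every model.

## 4 An Example with Unequal Horizons

This section is not needed for the upper bounds. It shows that (2) cannot hold uniformly in $L$ for all horizons, even with model constants.

Take $N=1$, so that $\mathcal B$ follows its only policy, and $d=K=2$. The arms are $(z_1,z_2)$ and $(z_1,-z_2)$, with $z$ uniform on $[1/4,1/2]^2$. Let $\beta=(1/2,\pm\delta)$ with $0<\delta\le1/8$. Fix a noise density $g$ with $\int((\sqrt g)')^2<\infty$. A Gaussian will do, as will a smooth symmetric bump on $[-1/16,1/16]$, which keeps rewards in $[0,1]$. The assumptions of Section 2.1 hold with model constants independent of $\delta$.

Let $L=\ell^4$, $J=\ell^2$ and $U=\ell$. Give each phase 1 user one round and each phase 2 user $L$ rounds. In all, $n=(\ell+1)\ell^2$ samples are stored.

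Changing the sign in $\beta$ shifts each reward by at most $\delta$. The two laws of the stored data thus have squared Hellinger distance $O(n\delta^2)$. For $\delta=c/\sqrt n$ with $c$ small, their total variation distance is at most $1/2$.

Averaged over the two signs, each learned policy therefore selects the wrong arm with probability at least $1/4$. It then loses at least $\delta/2$ in every round. For one of the signs,
$$\mathbb E[\mathrm{Reg}]\ge U(L-J)\,\delta/8=\Omega(\ell^{7/2}).$$
But (2) is $O(\ell^3)$ here, and $UT/(JS)=\ell^2\to\infty$. So the term $CL$ in Theorem 1(a) cannot be deleted.

## 5 Conclusion

The regret bound for LCB needs only an expected error of order $1/\sqrt n$ from Spectral Experts. We derived that rate from a variance computation and the local quadratic convergence of the power iteration. This recovers Zhou and Brunskill's bound under their sample count, and extends it to arbitrary horizons at an additive cost of $O(L)$.

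## Appendix: The Quoted LinUCB Bound

Fix a user with parameter $\beta$, where $\|\beta\|\le B$, and let the noise be $\sigma$-sub-Gaussian. Let $X_t$ be the context and $x_t$ the arm pulled in round $t$. Put
$$\Lambda_t=I+\sum_{s<t}x_sx_s^\top,\qquad\tilde\beta_t=\Lambda_t^{-1}\sum_{s<t}r_sx_s,\qquad\|x\|_t^2=x^\top\Lambda_t^{-1}x.$$
Theorem 2 of Abbasi-Yadkori et al. [2011] gives, with probability at least $1-\delta$ and for all $t$ and $x$,
$$|(\tilde\beta_t-\beta)^\top x|\le\Big(B+\sigma\sqrt{\ln\det\Lambda_t+2\ln(1/\delta)}\Big)\|x\|_t.$$
For $\delta=1/(2m)$ and $t\le2m$, the bracket is at most $\alpha=B+\sigma\sqrt{(d+2)\ln(2m)}$. Zhou and Brunskill do not fix LinUCB's width parameter, and we let it maximize $\tilde\beta_t^\top x+2\alpha\|x\|_t$. For the analysis, let it run for $2m$ rounds.

Let $\chi_t$ indicate that the confidence bound holds with radius $\alpha$ at all times up to $t$. It is determined before $X_t$ is drawn. If $\chi_t=1$ and the rule of round $t$ prefers $y$ to $x$, then
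$$\beta^\top x+\alpha\|x\|_t\le\beta^\top y+3\alpha\|y\|_t.\tag{5}$$
So the expected regret is at most $1+3\alpha Z_m$, where $Z_k=\sum_{t\le k}\mathbb E[\chi_t\|x_t\|_t]$. It suffices to show that $Z_m=O(\sqrt{dm})$, with an absolute constant.

Let $k\le m$, $k<t\le2k$ and $s=t-k$. Let $y$ be the arm that the rule of round $s$ would select from $X_t$. When $\chi_t=1$, adding (5) for rounds $s$ and $t$ gives
$$\|x_t\|_k\le\|x_t\|_s\le3\|y\|_s+3\|x_t\|_t.$$
Since contexts are i.i.d., $\mathbb E[\chi_t\|y\|_s]\le\mathbb E[\chi_s\|y\|_s]=\mathbb E[\chi_s\|x_s\|_s]$. Hence $\sum_{k<t\le2k}\mathbb E[\chi_t\|x_t\|_k]\le3Z_{2k}$.

The nonnegative numbers $\gamma_t=\operatorname{tr}\big(\Lambda_k(\Lambda_t^{-1}-\Lambda_{t+1}^{-1})\big)$, for $t>k$, sum to at most $d$. By the Sherman–Morrison formula, Cauchy–Schwarz and $\|x_t\|_t\le1$,
$$\gamma_t=\frac{x_t^\top\Lambda_t^{-1}\Lambda_k\Lambda_t^{-1}x_t}{1+\|x_t\|_t^2},\qquad\|x_t\|_t^4\le2\gamma_t\|x_t\|_k^2.$$
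The AM–GM inequality gives $\|x_t\|_t\le\frac1{12}\|x_t\|_k+3\sqrt{2\gamma_t}$. Multiplying by $\chi_t$, summing and taking expectations,
$$Z_{2k}-Z_k\le\tfrac14Z_{2k}+3\sqrt{2dk},\qquad\text{so}\qquad Z_{2k}\le\tfrac43Z_k+4\sqrt{2dk}.$$
As $Z_1\le1$ and $4/3<\sqrt2$, induction gives $Z_k=O(\sqrt{dk})$ for all powers of two up to $2m$. Monotonicity of $Z_k$ proves (1). ∎

Potentials other than the log-determinant are studied by Carpentier et al. [2020]. Ben Yahmed et al. [2026] also use a bounded potential to remove a logarithm in an analysis of LinUCB.
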